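\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}

\def\Reals{{\mathbb R}}
\def\Exp{{\mathbf E}}
\def\Prob{{\mathbf P}}
\def\eps{\varepsilon}
\def\dif{\,\mathrm{d}}
\def\tp{{\mathsf T}}
\def\id{{\rm id}}
\def\sB{\mathsf B}\def\sC{\mathsf C}\def\sD{\mathsf D}\def\sK{\mathsf K}
\def\sN{\mathsf N}\def\sP{\mathsf P}\def\sQ{\mathsf Q}
\def\cE{\mathcal E}\def\cH{\mathcal H}\def\cJ{\mathcal J}\def\cN{\mathcal N}
\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cU{\mathcal U}\def\cX{\mathcal X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

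\title{Critical points and exact function representation\\ by neural stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural stochastic differential equation (SDE) computes a function by taking the input as its initial state and returning the mean of a linear readout at a fixed time. We ask which functions arise in this way when the coefficients do not depend on time and the state has the same dimension $d$ as the input. Without noise, such a function has no critical points. We show that noise removes this restriction as soon as $d\ge2$. For any given smooth uniformly elliptic diffusion matrix, every Morse function is represented \emph{exactly} on a compact set by a suitable drift, and the variance of the readout can be made arbitrarily small. After a small change of the diffusion matrix, the same holds for all functions whose critical points have finite type. If degenerate noise is allowed, a single Brownian motion suffices to represent every smooth function without flat points, in particular every nonconstant real-analytic function. Conversely, no uniformly elliptic model represents a function with a flat point. The proofs use the drift outside the input domain as a boundary controller for the backward Kolmogorov equation, and remove the remaining error by a fixed-point argument over changes of coordinates.
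\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A function that is written as an average of random functions can be approximated by sampling. The mean squared error of $N$ samples is $1/N$ times an integrated variance, which we call the \emph{Maurey constant} of the representation. Since the work of \citet{barron}, two questions have been asked of every model of this kind: which functions does it represent, and how large must the Maurey constant be? \citet{vr22} raised them for the neural SDE
\begin{align}\label{eq:model}
\dif X_t=f(X_t)\dif t+g(X_t)\dif W_t,\quad X_0=x\in\Reals^d,\qquad F_{f,g}(x):=\Exp\langle\alpha,X_T\rangle .
\end{align}
For a given uniformly elliptic pair $(f,g)$, they described $F_{f,g}$ approximately through a minimum-energy control problem, and they bounded the Maurey constant by a quantity that can be exponential in $d$. Their analysis goes from the coefficients to the function. It does not say whether a prescribed function, even $|x|^2$ on the unit ball, is of the form $F_{f,g}$.

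There are reasons to expect that few functions are. If $g=0$, then $F_{f,g}$ is a linear form composed with a diffeomorphism. It has no critical points, and it cannot uniformly approximate a function with a strict local extremum \citep{kk23,kk24}. The usual remedy is to add state variables \citep{dupont,zhang20}. Noise does not obviously help, since for smooth coefficients each sample of the map $x\mapsto X_T$ is still a diffeomorphism. Moreover, the model has no clock: a particle cannot tell whether it started at its present location or is passing through.

In this paper we show that the model \eqref{eq:model} is nevertheless close to being exactly universal. Let $d\ge2$, fix any $T>0$ and $\alpha\ne0$, and let $F$ be smooth near a compact set $\sK$.
\begin{enumerate}
\item If the critical points of $F$ in $\sK$ are nondegenerate, which is an open and dense condition, then for \emph{every} smooth uniformly elliptic $g$ there is a drift $f$ with $F_{f,g}=F$ near $\sK$. If an arbitrarily small change of $g$ is allowed, it is enough that the critical points have finite type (Theorem~\ref{thm:main}).
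\item If $g$ may be degenerate, it is enough that $F$ has no flat point in $\sK$, that is, no point where all of its derivatives vanish (Theorem~\ref{thm:degenerate}). A function with a flat point is not represented by any uniformly elliptic model (Proposition~\ref{prop:flat}).
\item In all of these representations the variance of $\langle\alpha,X_T\rangle$ can be made arbitrarily small, uniformly on $\sK$.
\end{enumerate}
Thus a generic smooth function is represented exactly, and the infimum of the Maurey constant over its representations is zero, even when the noise is prescribed. It follows that neural net drifts approximate every continuous function uniformly on $\sK$ (Corollary~\ref{cor:nets}). We do not estimate the size of the drift. We also leave open whether uniformly elliptic models represent all functions without flat points.

The closest earlier results concern deterministic models. Neural ODEs with time-dependent controls are universal in $L^p$ for finite $p$ and $d\ge2$ \citep{lls}, and they represent smooth functions exactly after augmentation of the state \citep{kk23}. Autonomous flows without augmentation interpolate finite data sets exactly \citep{llz}. That work passes from approximation to exactness by a topological argument, as we do, but for finitely many constraints. For neural SDEs, universality results concern the approximation of probability laws \citep{tzen,eop} or of other SDEs \citep{kpt}, and \citet{vr23} describe the functions realized by cascades with additional states. In PDE terms, we prove an existence theorem for the problem of finding a time-independent drift from initial and terminal data. Recent work on this problem deals with uniqueness and reconstruction in dimensions one and two \citep{cen,zhang26}. The device of absorbing a perturbation that vanishes to high order at the critical points into a change of coordinates is taken from singularity theory \citep{tougeron,mather,kuo}.

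The construction is as follows. A strong constant drift carries the state out of $\sK$ and across a hyperplane. Beyond it the state falls into one of finitely many lanes, and each lane makes the readout follow a prescribed function of time. This imitates arbitrary boundary values on the hyperplane and yields an output $\tilde F$ close to $F$. We then seek a diffeomorphism $\Phi$ with $F\circ\Phi=\tilde F$. Changing coordinates by $\Phi$ alters both the readout and the noise, so $\tilde F$ depends on $\Phi$, and we arrive at a fixed-point problem. When the noise is prescribed this problem is critical: the parabolic equation gains one derivative, and division by $\nabla F$ loses one. It can be solved because, in $C^s$, the division has a top-order constant of size $1/s$.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $e_1,\dots,e_d$ for the standard basis, and $\Phi_*$ for the Jacobian of $\Phi$. Fix $\gamma=1/2$. For an integer $j\ge0$, let $\|\phi\|_j:=\max_{|\beta|\le j}\sup|\partial^\beta\phi|$, let $[\phi]_{j+\gamma}$ be the largest $\gamma$-H\"older seminorm of a partial derivative of order $j$, and let $\|\phi\|_{j+\gamma}:=\|\phi\|_j+[\phi]_{j+\gamma}$. These norms involve only the space variables and are taken over the domain of $\phi$. The space $C^j_b$ consists of the $C^j$ functions with $\|\phi\|_j<\infty$, and $C_b^\infty:=\bigcap_jC_b^j$.

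%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The set-up and some tools}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, $T>0$ and $\alpha\in\Reals^d\setminus\{0\}$ are fixed, and $W$ is a standard Brownian motion in $\Reals^d$. Along with $F_{f,g}$ we consider
\[
V_{f,g}(x):={\rm var}[\langle\alpha,X_T\rangle\mid X_0=x].
\]
The Maurey constant for an input distribution $\pi$ is $\int V_{f,g}\dif\pi$. We say that $(f,g)$ \emph{represents $F$ near $\sK$} if $F_{f,g}=F$ on a neighborhood of $\sK$. The following is the setting of \citet{vr22}, stated in terms of $g$ instead of $gg^\tp$.

\begin{assumption}\label{as:elliptic}
The maps $f$ and $g$ are Lipschitz, and $a:=gg^\tp$ satisfies $\lambda_0I_d\preceq a(x)\preceq\lambda_1I_d$ for all $x$, where $0<\lambda_0\le\lambda_1$.
\end{assumption}

\noindent Under this assumption, if $\ell$ is Lipschitz, then $u(t,x)=\Exp[\ell(X_t)\mid X_0=x]$ is a classical solution of
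\begin{align}\label{eq:kolmogorov}
\partial_tu=\langle f,\nabla u\rangle+\tfrac12\tr[a\nabla^2u],\qquad t>0,
\end{align}
and the interior Schauder estimates apply to it \citep{friedman}.

We will design our processes in auxiliary coordinates. Let $\dif Y_t=b(Y_t)\dif t+\sigma(Y_t)\dif W_t$ with $b,\sigma\in C_b^k$, and let $\Phi$ be a $C^{k+2}$ diffeomorphism that equals the identity outside a compact set. By It\^o's formula, $X=\Phi(Y)$ solves the SDE in \eqref{eq:model} with the $C_b^k$ coefficients
\begin{align}\label{eq:ito}
f=\big(\Phi_*b+\tfrac12\tr[\sigma\sigma^\tp\nabla^2\Phi]\big)\circ\Phi^{-1},\qquad g=(\Phi_*\sigma)\circ\Phi^{-1},
\end{align}
where the trace is taken for each component of $\Phi$. We also need a global Schauder estimate whose constant does not depend on the regularity of the coefficients in time.

\begin{theorem}[\citet{lorenzi,kp}]\label{thm:schauder}
Let $\tau\le1$ and $n\ge0$. Let $A$ and $\phi$ be continuous on $[0,\tau]\times\Reals^d$, where $A$ is symmetric, $A\succeq\mu_0I_d$ with $\mu_0>0$, $\sup_t\|A(t)\|_{n+\gamma}\le M$, and $\sup_t\|\phi(t)\|_{n+\gamma}<\infty$. Then the problem $\partial_tw=\frac12\tr[A\nabla^2w]+\phi$, $w(0)=0$, has a unique bounded classical solution, and
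\[
\sup_t\|w(t)\|_{n+2+\gamma}\le C(d,n,\mu_0,M)\sup_t\|\phi(t)\|_{n+\gamma}.
\]
\end{theorem}

\noindent The cited papers treat $n=0$. The general case follows by induction, using difference quotients. Finally, on a convex domain the Leibniz rule gives
\begin{align}\label{eq:leibniz}
[\phi\psi]_{j+\gamma}\le\|\phi\|_0\,[\psi]_{j+\gamma}+C_j\|\phi\|_{j+\gamma}\|\psi\|_j .
\end{align}
It will matter that the first term carries no constant depending on $j$.

\subsection{The role of critical points}

Let $x_0$ be a critical point of a smooth function $F$. It is \emph{nondegenerate} if $\nabla^2F(x_0)$ is invertible. It has \emph{finite type} if there are $c>0$ and an integer $q\ge1$ such that
\begin{align}\label{eq:type}
|\nabla F(x)|\ge c|x-x_0|^q\qquad\text{for $x$ near $x_0$}.
\end{align}
It is \emph{flat} if all derivatives of $F$ of positive order vanish at $x_0$. Nondegenerate critical points satisfy \eqref{eq:type} with $q=1$. By the \L ojasiewicz inequality, every isolated critical point of a real-analytic function has finite type.

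There are two obstructions to representation. If $d=1$, solutions of \eqref{eq:model} preserve order, so $F_{f,g}$ is monotone. The second obstruction is present in every dimension.

\begin{proposition}\label{prop:flat}
Under Assumption~\ref{as:elliptic}, there is no point $x_0$ such that $F_{f,g}(x)-F_{f,g}(x_0)=O(|x-x_0|^j)$ as $x\to x_0$ for every $j$. Hence a smooth function with a flat point in $\sK$ is not represented near $\sK$ by any pair satisfying Assumption~\ref{as:elliptic}.
\end{proposition}

\begin{proof}
We use space-like strong unique continuation. If $u$ solves \eqref{eq:kolmogorov} on $(0,T]\times\Reals^d$, with $a$ Lipschitz and uniformly elliptic and $f$ locally bounded, and if $u(T,\cdot)$ vanishes to infinite order at a point, then $u(T,\cdot)\equiv0$ (\citealp{lin,av}; see also \citealp[Theorem~2]{efv}, rescaled to an arbitrary ball). So if such an $x_0$ existed, $F_{f,g}$ would be constant on $\Reals^d$.

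Let $\varphi_t$ be the flow of $\dot x=f(x)$. Since $g$ is bounded and $f$ is Lipschitz, Gr\"onwall's inequality bounds $\Exp|X_T-\varphi_T(x)|$ uniformly in $x$. Thus $F_{f,g}-\langle\alpha,\varphi_T\rangle$ is bounded. As $\varphi_T$ is onto, $F_{f,g}$ is unbounded, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate representation with parameters}\label{sec:approx}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on $d\ge2$. After a rotation and a rescaling of the output, we may assume that $\alpha=e_1$. We write $y=(\xi,z)\in\Reals^{d-1}\times\Reals$. A translation in $z$ does not affect the readout, so we may place any given compact set inside a closed ball $\sB$ whose unit neighborhood lies in the box
\[
\sD:=[-R+1,R-1]^{d-1}\times[-R,-1]
\]
for some $R$. Put $\sQ:=[-R,R]^{d-1}$. In this section we construct approximate representations that depend continuously on a parameter. All diffusion matrices $\sigma$ are Lipschitz and satisfy
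\begin{align}\label{eq:mu}
\mu_0I_d\preceq\sigma\sigma^\tp\preceq\mu_1I_d
\end{align}
with fixed positive constants $\mu_0,\mu_1$. We fix a smooth $\vartheta:\Reals\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\subsection{Boundary values via lanes}

We first show that a time-independent drift in $\{z>0\}$ can make the readout follow any given function of the entry point and of the time since entry.

\begin{proposition}\label{prop:lanes}
Let $\cH$ be a compact subset of $C([T/2,T]\times\sQ)$ whose members are bounded by $B$, and let $\Lambda,\eta>0$. There are vector fields $b_h$, $h\in\cH$, bounded in every $C_b^j$ and continuous in $h$ for the uniform norm, with $b_h=\Lambda e_d$ on $\{z\le0\}$. For every $\sigma$ satisfying \eqref{eq:mu}, the solution $Y=(\xi_t,Z_t)$ of $\dif Y_t=b_h(Y_t)\dif t+\sigma(Y_t)\dif W_t$, $Y_0=y$, has the following properties.
\begin{enumerate}
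\item[(i)] $\Exp|Y_t^1|^4\le C(1+|y_1|^4)$ for $t\le T$, where $C$ depends only on $B,R,T,\mu_1$.
\item[(ii)] If $y=(\xi,0)$ with $\xi\in\sQ$, and $t\in[T/2,T]$, then with probability at least $1-\eta$ we have $Z_t>0$ and $|Y_t^1-h(t,\xi)|\le\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the drift.} Extend each $h$ to all $\xi\in\Reals^{d-1}$ by projecting onto $\sQ$. Choose an integer $m\ge\max\{2,4/\eta\}$ such that each $h(t,\cdot)$ changes by at most $\eta/4$ when the coordinates of its argument change by at most $1/m$. Let $\xi^{(1)},\dots,\xi^{(J)}$ be the points of $m^{-1}\mathbb Z^{d-1}$ in $[-R-1,R+1]^{d-1}$. \emph{Lane} $j$ is the cube with center $\xi^{(j)}$ and half-width $1/(4m)$. Choose $c\in C_b^\infty(\Reals^{d-1})$ with $c\ge1$ everywhere and $c=4^j$ on lane $j$.

The intervals $4^j[T/2,T]$ are disjoint. Hence there are $H=H_h\in C_c^\infty((0,\infty))$ with $\|H\|_0\le B+R+1$ and
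\begin{align}\label{eq:H}
\big|\xi^{(j)}_1+H(4^jt)-h(t,\xi^{(j)})\big|\le\eta/4,\qquad t\in[T/2,T],\ 1\le j\le J.
\end{align}
To obtain them, make the left side zero, set $H=0$ outside $(3T/2,4^{J+1}T)$, interpolate linearly in the gaps, and convolve with a narrow mollifier. One mollifier serves for all $h$, by equicontinuity. Then $h\mapsto H_h$ is continuous into every $C_b^j$.

Let $\psi\in C_c^\infty((-R-2,R+2))$ equal $-\sin(2\pi mr)$ for $|r|\le R+1$, and apply it to vectors coordinatewise. For parameters $\kappa>0$ and $L>\max\{\Lambda,1\}$, put $\bar\xi:=\xi-H(z/L)e_1$ and define $b_h=(b^\xi,b^z)$ by
\[
b^z=\Lambda+\vartheta(Lz)\big(Lc(\bar\xi)-\Lambda\big),\qquad
b^\xi=\kappa\,\vartheta(Lz)\psi(\bar\xi)+L^{-1}H'(z/L)\,b^z e_1 .
\]
These fields have the stated regularity and equal $\Lambda e_d$ for $z\le0$. Fix $t_0\in(0,T/2]$ with $2t_0\|c\|_0\|H_h'\|_0\le\eta/4$ for all $h$. We will choose $\kappa$ and then $L$. All limits below are uniform in $h$, $\sigma$ and the starting point.

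Let $M_t=\int_0^t\sigma(Y)\dif W$ and $\zeta_t=Z_t/L$. By It\^o's formula, for $i\le d-1$,
\begin{align}\label{eq:barxi}
\bar\xi^i_t=\bar\xi^i_0+\kappa\int_0^t\vartheta(LZ_{t'})\psi(\bar\xi^i_{t'})\dif t'+M^i_t+E^i_t ,
\end{align}
where $E^1=-L^{-1}\int H'(\zeta)\dif M^d-\frac12L^{-2}\int H''(\zeta)\dif\langle M^d\rangle$ and $E^i=0$ for $i>1$. We have $\Exp\sup_{t\le T}|E^1_t|^4\to0$ as $L\to\infty$. The integrand in \eqref{eq:barxi} vanishes when $|\bar\xi^i|\ge R+2$, so
\[
|\bar\xi^1_t|\le\max\{R+2,|\bar\xi_0^1|\}+2\sup_{t'\le T}|M^1_{t'}+E^1_{t'}| .
\]
Since $Y^1=\bar\xi^1+H(\zeta)$, this proves (i) for large $L$.

\emph{Step 2: trapping.} Let $M'$ be any continuous scalar martingale with $M'_0=0$ and $\mu_0\dif t\le\dif\langle M'\rangle\le\mu_1\dif t$, and let
\begin{align}\label{eq:well}
r_t=r_0+\kappa\int_0^t\psi(r_{t'})\dif t'+M'_t,\qquad|r_0|\le R.
\end{align}
We claim that, with probability tending to one as $\kappa\to\infty$, there is $r^\star\in m^{-1}\mathbb Z$ with $|r^\star-r_0|\le1/m$ and $|r_t-r^\star|\le1/(8m)$ for all $t\in[t_0,T]$.

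Let $0<\varrho\le1/(16m)$, and let $T_0$ be the first time at which $r_t$ has distance at least $2\varrho$ from $m^{-1}(\mathbb Z+\frac12)$. If $T_0>0$, let $r^\circ$ be the point of this set nearest to $r_0$. Then $(r_t-r^\circ)\psi(r_t)\ge0$ up to time $T_0$, and It\^o's formula for $(r_t-r^\circ)^2$ gives $\mu_0\Exp T_0\le4\varrho^2$. So we can fix $\varrho$, independently of $\kappa$, to make $\Prob(T_0>t_0/2)$ as small as we like.

Let $r^\star$ be the point of $m^{-1}\mathbb Z$ nearest to $r_{T_0}$. Then $|r^\star-r_0|\le1/m$, and $D_t:=|r_t-r^\star|$ satisfies $D_{T_0}\le\frac1{2m}-2\varrho$. While $D_t$ lies in $I:=[\varrho,\frac1{2m}-\varrho]$, the drift points toward $r^\star$ and has size at least $\kappa c_\varrho$, where $c_\varrho=\sin(2\pi m\varrho)$. The laws of the martingales $M'$ are tight in $C([0,T])$. Therefore, with probability tending to one as $\kappa\to\infty$,
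\[
|M'_t-M'_{t'}|<\varrho+\tfrac12\kappa c_\varrho(t-t')\qquad\text{for all }0\le t'\le t\le T .
\]
On this event, $D_t<D_{t'}+\varrho-\frac12\kappa c_\varrho(t-t')$ whenever $D$ stays in $I$ during $[t',t]$. So after $T_0$ the process $D$ never reaches the upper end of $I$. It enters $[0,\varrho]$ within time $1/(m\kappa c_\varrho)$, and it stays below $2\varrho$ from then on. This proves the claim. Fix $\kappa$ so that the probability of failure is at most $\eta/(2d)$.

\emph{Step 3: the clock.} Let $y=(\xi,0)$ with $\xi\in\sQ$, so that $\bar\xi_0=\xi$. Since $b^z\ge\Lambda$, the process $Z$ reaches $L^{-1/2}$ in expected time at most $L^{-1/2}/\Lambda$. While $Z\ge1/L$ we have $b^z\ge L$, so $\exp(-2LZ_t/\mu_1)$ is a supermartingale. The probability that $Z$ later returns to $1/L$ is thus at most $\exp(-2(\sqrt L-1)/\mu_1)$. Consequently $\int_0^T(1-\vartheta(LZ_t))\dif t\to0$ in probability as $L\to\infty$.

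This has two consequences, both uniformly on $[0,T]$ and in probability. First, $\zeta_t-\int_0^tc(\bar\xi_{t'})\dif t'\to0$. Second, by \eqref{eq:barxi} and Gr\"onwall's inequality, the distance from $\bar\xi^i$ to the solution of \eqref{eq:well} with $r_0=\xi_i$ and $M'=M^i$ tends to zero. So, for large $L$, the following holds with probability at least $1-\eta$. There is a lane $j$, with center within $1/m$ of $\xi$ in each coordinate, that contains $\bar\xi_t$ for all $t\in[t_0,T]$. Moreover, $\zeta_t>0$ and $|\zeta_t-4^jt|\le2t_0\|c\|_0$ for these $t$. On this event, for $t\in[T/2,T]$, each of the four terms in
\begin{align*}
Y_t^1-h(t,\xi)={}&\big(\bar\xi^1_t-\xi^{(j)}_1\big)+\big(H(\zeta_t)-H(4^jt)\big)\\
&+\big(\xi_1^{(j)}+H(4^jt)-h(t,\xi^{(j)})\big)+\big(h(t,\xi^{(j)})-h(t,\xi)\big)
\end{align*}
has absolute value at most $\eta/4$. This proves (ii).
\end{proof}

\noindent The lower bound in \eqref{eq:mu} was used only to push the state off the boundaries between the basins of the lanes. That step has no deterministic counterpart, and it is the reason why (ii) holds for every entry point.

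\subsection{Interior values via fast transport}

Let $n\ge3$. An \emph{admissible family of order $n$} consists of a compact metric space $\sP$ and, for each $p\in\sP$, a diffusion matrix $\sigma_p$ satisfying \eqref{eq:mu}, a target $G_p:\Reals^d\to\Reals$, and a readout $\ell_p:\Reals^d\to\Reals$ equal to $y_1$ outside $\sD$. We require that $\|\sigma_p\|_{n-2+\gamma}$, $\|G_p\|_{n+\gamma}$ and $\|\ell_p-y_1\|_1$ be bounded, and that $\sigma_p$, $G_p$ and $\ell_p-y_1$ be continuous in $p$ for the uniform norm. All constants and limits in this subsection are uniform in $p$, and the constants do not depend on $\tau$.

For $0<\tau\le\frac12\min\{1,T\}$, put $\Lambda:=(2R+2)/\tau$. Let $\dif Y^\circ_t=\Lambda e_d\dif t+\sigma_p(Y_t^\circ)\dif W_t$ and
\[
v_p(t,y):=\Exp[G_p(Y_t^\circ-\Lambda\tau e_d)\mid Y_0^\circ=y],\qquad0\le t\le\tau .
\]
An overline will denote evaluation at $y+\Lambda(\tau-t)e_d$ in place of $y$. With $a_p=\sigma_p\sigma_p^\tp$, the drift disappears in this moving frame:
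\begin{align}\label{eq:moving}
\partial_t\overline v_p=\tfrac12\tr[\overline a_p\nabla^2\overline v_p],\qquad\overline v_p(0)=G_p,\qquad\overline v_p(\tau)=v_p(\tau).
\end{align}

\begin{lemma}\label{lem:short}
We have $\sup_t\|\overline v_p(t)\|_{n+\gamma}\le C$, and $\sup_t\|\overline v_p(t)-G_p\|_n\to0$ as $\tau\to0$.
\end{lemma}

\begin{proof}
The first bound is Theorem~\ref{thm:schauder} for $\overline v_p-G_p$, with source $\frac12\tr[\overline a_p\nabla^2G_p]$. Equation \eqref{eq:moving} then gives $\|\overline v_p(t)-G_p\|_0\le C\tau$, and the second claim follows by interpolation.
\end{proof}

\begin{proposition}\label{prop:approx}
For each $\tau$ there are drifts $b_p\in C_b^\infty$ such that the solution of $\dif Y_t=b_p(Y_t)\dif t+\sigma_p(Y_t)\dif W_t$, $Y_0=y$, and the function $\tilde F_p(y):=\Exp\,\ell_p(Y_T)$ on $\sB$ satisfy
\begin{align}
\|\tilde F_p-v_p(\tau)\|_{n+\gamma}&\to0\qquad\text{as }\tau\to0,\label{eq:close}\\
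\Exp|\ell_p(Y_T)-G_p(y)|^2&\le C\tau\qquad\text{for }y\in\sB.\label{eq:variance}
\end{align}
For each $\tau$, the map $p\mapsto\tilde F_p$ is continuous into $C^n(\sB)$.
\end{proposition}

\begin{proof}
Put $h_p(t,\xi):=v_p\big((t-T+\tau)^+,(\xi,0)\big)$. These functions are bounded independently of $\tau$. They depend continuously on $p$, by the stability of SDEs with uniformly Lipschitz coefficients. Let $b_p:=b_{h_p}$ be given by Proposition~\ref{prop:lanes} with $\eta=e^{-1/\tau}$.

Start $Y$ and $Y^\circ$ at $y\in\sD$ with the same Brownian motion, and let $M^\circ=\int\sigma_p(Y^\circ)\dif W$. Let $\varsigma$ be the minimum of $\tau/2$ and the hitting time of $\{z=0\}$. The two processes agree up to time $\varsigma$. If $\sup_{t\le\tau}|M_t^\circ|<1$, then $Y_\varsigma\in\sQ\times\{0\}$, because $\Lambda\tau/2=R+1$. By the exponential martingale inequality, this fails with probability at most $Ce^{-c/\tau}$, where $c>0$ is a constant that may change from line to line. For $t\in[\tau/2,\tau]$, put
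\[
\Delta:=\ell_p(Y_{T-\tau+t})-v_p(t-\varsigma,Y_\varsigma).
\]
When $Y_\varsigma=(\xi,0)$, the last term equals $h_p(T-\tau+t-\varsigma,\xi)$, and the time argument lies in $[T/2,T]$. The strong Markov property and Proposition~\ref{prop:lanes}(ii) give $\Prob(|\Delta|>\eta)\le\eta+Ce^{-c/\tau}$. Part (i) gives $\Exp\Delta^4\le C$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:Delta}
\Exp\Delta^2\le Ce^{-c/\tau}.
\end{align}
The variable $v_p(\tau-\varsigma,Y_\varsigma)$ is a conditional expectation of $G_p(y+M_\tau^\circ)$. Its mean squared distance from $G_p(y)$ is therefore at most $C\tau$. Together with \eqref{eq:Delta} for $t=\tau$, this proves \eqref{eq:variance}.

By optional stopping, $w(t,y):=\Exp\Delta$ equals $\Exp\,\ell_p(Y_{T-\tau+t})-v_p(t,y)$. On $[\tau/2,\tau]\times\sD$ this function is bounded by $Ce^{-c/\tau}$ and solves $\partial_tw=\Lambda\partial_zw+\frac12\tr[a_p\nabla^2w]$. For $y_0\in\sB$, consider $w(\tau+\tau^2t,y_0+\tau y)$ on the cylinder $-1\le t\le0$, $|y|\le1$. It solves a uniformly parabolic equation whose coefficients are time-independent and bounded in $C^{n-2+\gamma}$, since the rescaled drift is $\Lambda\tau=2R+2$. The interior Schauder estimates yield $\|w(\tau)\|_{n+\gamma}\le C\tau^{-n-1}e^{-c/\tau}$ on $\sB$, which proves \eqref{eq:close}.

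For fixed $\tau$, stability of SDEs shows that $p\mapsto\tilde F_p$ is continuous into $C(\sB)$. It is bounded in $C^{n+\gamma}(\sB)$, hence continuous into $C^n(\sB)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact representation by neural SDEs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $k\ge1$ and $\eps>0$. Let $g_0\in C_b^\infty(\Reals^d;\Reals^{d\times d})$ satisfy $\lambda_0I_d\preceq g_0g_0^\tp\preceq\lambda_1I_d$ with $\lambda_0>0$. Let $F$ be smooth in a neighborhood of a compact set $\sK\subset\Reals^d$.
\begin{enumerate}
\item[(a)] If all critical points of $F$ in $\sK$ are nondegenerate, there is $f\in C_b^k$ such that $(f,g_0)$ represents $F$ near $\sK$ and $\sup_\sK V_{f,g_0}\le\eps$.
\item[(b)] If all critical points of $F$ in $\sK$ have finite type, there are $f,g\in C_b^k$ satisfying Assumption~\ref{as:elliptic}, with $\|g-g_0\|_k\le\eps$, such that $(f,g)$ represents $F$ near $\sK$ and $\sup_\sK V_{f,g}\le\eps$.
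\end{enumerate}
\end{theorem}

We may assume that $F\in C_c^\infty(\Reals^d)$. In both cases the set $\sC$ of critical points in $\sK$ is finite, and $\sK$ has a compact neighborhood $\sN$ that contains no other critical points. We place $\sN$ in the interior of $\sB$. Fix a smooth cutoff $\chi$ that equals $1$ near $\sK$ and is supported in the interior of $\sN$. For $x\in\sC$, fix cutoffs $\chi_x$ that equal $1$ near $x$ and have small disjoint supports inside $\{\chi=1\}$.

\subsection{Division by the gradient}

Put $\rho:=|\nabla F|$ and $\Upsilon:=\chi\nabla F/\rho^2$, extended by zero to $\sC$ and to the complement of $\supp\chi$. For a vector field $U$, let
\[
\cN(U)(y):=F(y+U(y))-F(y)-\langle\nabla F(y),U(y)\rangle .
\]
The equation $F\circ(\id+U)=F+r$ then reads $\langle\nabla F,U\rangle=r-\cN(U)$. To divide by $\nabla F$ we use the weighted norms
\[
\|\phi\|_j^*:=\|\phi\|_{j+\gamma}+\sup_{\sN\setminus\sC}\rho^{-j-\gamma}|\phi| .
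\]
Let $s\ge3$ be an integer. In case (a) put $n:=s+1$. In case (b) put $n:=q(s+2)$, where \eqref{eq:type} holds with exponent $q$ at every point of $\sC$. Constants without a subscript may depend on $s$.

\begin{lemma}\label{lem:division}
If $\|U\|_s^*\le1$, then $\|\Upsilon\cN(U)\|_s^*\le C(\|U\|_s^*)^2$. Moreover, there is a linear map $\cR$, defined on the functions $r\in C^{n+\gamma}(\sB)$ whose Taylor polynomials of degree $n$ vanish at the points of $\sC$, such that $\cR r$ is a vector field supported in $\supp\chi$ and
\[
\langle\nabla F,\cR r\rangle=\chi r,\qquad\|\cR r\|_s\le C\|r\|_n,\qquad\|\cR r\|_s^*\le C\|r\|_{n+\gamma}.
\]
In case (b), $\|\cR r\|_s^*\le C\|r\|_n$. In case (a), there is $C_1$ independent of $s$ such that
\begin{align}\label{eq:gain}
[\cR r]_{s+\gamma}\le\frac{C_1}{s+1}\,[r]_{n+\gamma}+C\|r\|_n .
\end{align}
\end{lemma}

\begin{proof}
The function $\rho$ is bounded and Lipschitz. So there is $c>0$ such that, for $y\in\supp\chi\setminus\sC$, the ball $\sB_y$ with center $y$ and radius $c\rho(y)$ lies in $\sN$, and $\rho(y)/2\le\rho\le2\rho(y)$ on $\sB_y$. Let $\|\phi\|_{(y)}$ be the $C^{s+\gamma}$ norm of $\phi(y+c\rho(y)\,\cdot\,)$ on the unit ball. Direct differentiation gives $\|\Upsilon\|_{(y)}\le C/\rho(y)$. Interpolation between the supremum and the top seminorm gives
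\[
\|U\|_{(y)}\le C\rho(y)^{s+\gamma}\|U\|_s^*,\qquad\|r\|_{(y)}\le C\rho(y)^{s+1+\gamma}\|r\|_{s+1}^* .
\]
Taylor's formula with integral remainder gives $\|\cN(U)\|_{(y)}\le C\|U\|_{(y)}^2$.

Conversely, suppose that $\phi$ vanishes on $\sC$ and outside $\supp\chi$, and that $\|\phi\|_{(y)}\le A\rho(y)^{s+\gamma}$ for all $y\in\supp\chi\setminus\sC$. Then $|\partial^\beta\phi|\le CA\rho^{s+\gamma-|\beta|}$ for $|\beta|\le s$, so $\phi\in C^s$. Let $|\beta|=s$ and take two points $y,y'$. If one lies in the ball of the other, the local bound gives $|\partial^\beta\phi(y)-\partial^\beta\phi(y')|\le CA|y-y'|^\gamma$. Otherwise, $|\partial^\beta\phi(y)|$ is either zero or at most $CA\rho(y)^\gamma\le CA|y-y'|^\gamma$, and likewise at $y'$. Hence $\|\phi\|_s^*\le CA$. Applying this to products, and using $2(s+\gamma)-1\ge s+\gamma$, we obtain the bound on $\Upsilon\cN(U)$, as well as
\[
\|\Upsilon r\|_s^*\le C\|r\|_{s+1}^* .
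\]

In case (b), let $\cR r:=\Upsilon r$. Taylor's theorem and \eqref{eq:type} give $|r|\le C\|r\|_n\rho^{s+2}$ on $\sN$. Thus $\|r\|_{s+1}^*\le C\|r\|_n$, and all the claims follow.

In case (a), for $x\in\sC$ define
\[
S_x(y):=\int_0^1\nabla^2F(x+t(y-x))\dif t,\qquad I_xr(y):=\int_0^1\nabla r(x+t(y-x))\dif t .
\]
Then $\nabla F(y)=S_x(y)(y-x)$ and $r(y)=\langle y-x,I_xr(y)\rangle$. The symmetric matrix $S_x$ is invertible on $\supp\chi_x$, if this support was chosen small enough. Put
\[
\cR r:=\sum_{x\in\sC}\chi_xS_x^{-1}I_xr+\Big(1-\sum_{x\in\sC}\chi_x\Big)\Upsilon r .
\]
This gives $\langle\nabla F,\cR r\rangle=\chi r$. The last term is $r$ times a fixed smooth field, so its $C^{s+\gamma}$ norm is at most $C\|r\|_{s+1}$. Differentiating $I_xr$ a total of $s$ times produces the factor $t^s$ under the integral. Therefore
\[
[I_xr]_{s+\gamma}\le\frac{\sqrt d}{s+1}[r]_{s+1+\gamma},\qquad\|I_xr\|_s\le\sqrt d\,\|r\|_{s+1}.
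\]
This gives the bound on $\|\cR r\|_s$. By \eqref{eq:leibniz} it also gives \eqref{eq:gain}, with $C_1=\sqrt d\sum_x\|\chi_xS_x^{-1}\|_0$. Finally, the Taylor polynomial of degree $s$ of $\cR r$ vanishes at each $x\in\sC$, and \eqref{eq:type} holds with $q=1$. So $|\cR r|\le C\|\cR r\|_{s+\gamma}\,\rho^{s+\gamma}$, which gives the bound on $\|\cR r\|_s^*$.
\end{proof}

\subsection{Exactness via a fixed point}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose an integer $s\ge k+2$, then a small $\delta>0$, and then a small $\tau>0$. The symbols $o(\delta)$ and $O(\cdot)$ refer to $\delta\to0$ with $s$ fixed, uniformly in small $\tau$. The symbol $o_\tau(1)$ refers to $\tau\to0$ with $s$ and $\delta$ fixed. All of them are uniform in the parameter $p$ introduced next.

\emph{Step 1: the parameters.} Let $\cU$ be the set of vector fields $U\in C^{s+\gamma}(\Reals^d;\Reals^d)$ supported in $\supp\chi$ with
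\[
[U]_{s+\gamma}\le\delta,\qquad|U|\le\min\{\delta^{3/2},\ \delta^{4/5}\rho^{s+\gamma}\}.
\]
It is convex, symmetric, and compact for the uniform norm. For $U\in\cU$, interpolation gives
\begin{align}\label{eq:U}
\|U\|_s=o(\delta),\qquad\|U\|_s^*=O(\delta^{4/5}).
\end{align}
In particular $\Phi:=\id+U$ is a diffeomorphism for small $\delta$. Let $\cJ$ be the finite-dimensional space of functions $\sum_{x\in\sC}\chi_xP_x$, where the $P_x$ are polynomials of degree at most $n$. Define $\Pi:C^n(\sB)\to\cJ$ by taking for $P_x$ the Taylor polynomial at $x$. Let
\[
\sP:=\cU\times\{\theta\in\cJ:\|\theta\|_2\le1\}.
\]
For $p=(U,\theta)\in\sP$, put
\[
G_p:=F+\theta,\qquad\ell_p:=\Phi_1=y_1+U_1,\qquad
\sigma_p:=\begin{cases}\Phi_*^{-1}\,(g_0\circ\Phi)&\text{in case (a)},\\ g_0&\text{in case (b)},\end{cases}
\]
where $\Phi_*^{-1}$ is the inverse of the Jacobian matrix. For small $\delta$ this is an admissible family of order $n$, with $\mu_0=\lambda_0/4$ and $\mu_1=4\lambda_1$. Let $b_p$ and $\tilde F_p$ be given by Proposition~\ref{prop:approx}, and put $r_p:=\tilde F_p-G_p$ on $\sB$. By that proposition and Lemma~\ref{lem:short}, $r_p\in C^{n+\gamma}(\sB)$ and
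\begin{align}\label{eq:rsmall}
\|r_p\|_n=o_\tau(1).
\end{align}

\emph{Step 2: the top-order error in case (a).} We claim that there is $C_2$, independent of $s$, such that
\begin{align}\label{eq:top}
[r_p]_{n+\gamma}\le C_2\delta+o(\delta)+o_\tau(1).
\end{align}
Let $a_0=g_0g_0^\tp$, and let $\overline v^{\,0}_p$ solve \eqref{eq:moving} with $a_0$ in place of $a_p$. The family $(g_0,G_p,y_1)$ is admissible of every order and does not involve $\delta$. By Lemma~\ref{lem:short}, $\sup_t\|\overline v^{\,0}_p(t)-G_p\|_{s+2}\to0$ as $\tau\to0$. In particular, for small $\tau$, the functions $\overline v^{\,0}_p(t)$ are bounded in $C^{s+2}$ and $\|\overline v^{\,0}_p(t)\|_2\le\|F\|_2+2$. The difference $w:=\overline v_p-\overline v^{\,0}_p$ satisfies $w(0)=0$, $\sup_t\|w(t)\|_{s+1}=o_\tau(1)$, and
\[
\partial_tw=\tfrac12\tr[\overline a_p\nabla^2w]+\phi,\qquad\phi:=\tfrac12\tr\big[(\overline a_p-\overline a_0)\nabla^2\overline v^{\,0}_p\big].
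\]
In the norm of $C^{s-1+\gamma}$ we have $a_0\circ\Phi=a_0+o(\delta)$ by \eqref{eq:U}, and $\Phi_*^{-1}=I_d-U_*+O(\delta^2)$. Hence, in the same norm,
\[
a_p-a_0=-U_*a_0-a_0U_*^\tp+o(\delta).
\]
Apply \eqref{eq:leibniz} with the entries of $\overline{U_*}$ in the role of $\psi$. Together with \eqref{eq:U}, this gives $\|\phi(t)\|_{s-1+\gamma}\le C_3\delta+o(\delta)$, where $C_3$ depends only on $d$, $\lambda_1$ and $\|F\|_2$.

For $|\beta|=s-1$, the function $\partial^\beta w$ solves the same equation with source $\partial^\beta\phi$ plus a commutator. The commutator involves at most $s$ derivatives of $w$ and at most $s-1$ derivatives of $\overline a_p$, so its $C^\gamma$ norm is at most $C\|w\|_{s+1}=o_\tau(1)$. Apply Theorem~\ref{thm:schauder} at order zero to $\partial^\beta w$. Since $\|a_p\|_\gamma\le\|a_0\|_\gamma+1$ for small $\delta$, the constant does not depend on $s$, and we obtain $[w(\tau)]_{s+1+\gamma}\le C_2\delta+o(\delta)+o_\tau(1)$. Now \eqref{eq:top} follows from \eqref{eq:close} and the decomposition
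\[
r_p=\big(\tilde F_p-v_p(\tau)\big)+w(\tau)+\big(\overline v^{\,0}_p(\tau)-G_p\big).
\]

\emph{Step 3: the fixed point.} Consider the map
\begin{align}\label{eq:map}
p=(U,\theta)\ \longmapsto\ \big(\cR(r_p-\Pi r_p)-\Upsilon\cN(U),\ -\Pi r_p\big).
\end{align}
We check that it sends $\sP$ into itself. By \eqref{eq:rsmall}, $\Pi r_p$ is $o_\tau(1)$ in every norm on $\cJ$, which takes care of the second component. By Lemma~\ref{lem:division} and \eqref{eq:U}, $\|\Upsilon\cN(U)\|_s^*=O(\delta^{8/5})$. Since $8/5>3/2$, we have $\Upsilon\cN(U)\in\frac12\cU$ for small $\delta$. It remains to show that $U':=\cR(r_p-\Pi r_p)$ lies in $\frac12\cU$.

In case (b), take $s=k+2$. Then $\|U'\|_s^*=o_\tau(1)$, which suffices. In case (a), take $s\ge k+2$ so large that $C_1(C_2+1)/(s+1)\le1/4$. For small $\delta$ and then small $\tau$, \eqref{eq:rsmall} and \eqref{eq:top} give $\|r_p-\Pi r_p\|_{n+\gamma}\le(C_2+1)\delta$. Lemma~\ref{lem:division} yields
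\[
[U']_{s+\gamma}\le\delta/4+o_\tau(1),\qquad\|U'\|_0=o_\tau(1),\qquad|U'|\le C\delta\rho^{s+\gamma}.
\]
So again $U'\in\frac12\cU$, once $\delta$ and then $\tau$ are small.

The map $p\mapsto r_p$ is continuous into $C^n(\sB)$, so $\Pi r_p$ and $U'$ are continuous in $p$. The map $U\mapsto\Upsilon\cN(U)$ is continuous at each point $y$ and takes values in the compact set $\cU$, so it is continuous for the uniform norm. By Schauder's fixed-point theorem, \eqref{eq:map} has a fixed point $p=(U,\theta)$.

\emph{Step 4: conclusion.} At the fixed point, $r_p-\Pi r_p=r_p+\theta=\tilde F_p-F$. Taking the inner product of the first component of \eqref{eq:map} with $\nabla F$, we get $\langle\nabla F,U\rangle=\tilde F_p-F-\cN(U)$ on $\{\chi=1\}\setminus\sC$. By continuity,
\[
F\circ\Phi=\tilde F_p\qquad\text{on }\{\chi=1\}.
\]
Let $X=\Phi(Y)$, and let $f,g\in C_b^k$ be given by \eqref{eq:ito} with $b=b_p$ and $\sigma=\sigma_p$. In case (a), $g=g_0$. In case (b), $\|g-g_0\|_k=O(\delta)$, so $g$ is uniformly elliptic and within $\eps$ of $g_0$ for small $\delta$. Since $X_T^1=\ell_p(Y_T)$, for $y\in\{\chi=1\}$ we have
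\[
F_{f,g}(\Phi(y))=\tilde F_p(y)=F(\Phi(y)),\qquad V_{f,g}(\Phi(y))\le C\tau,
\]
the latter by \eqref{eq:variance}. For small $\delta$, the set $\Phi(\{\chi=1\})$ is a neighborhood of $\sK$. Taking $\tau$ small completes the proof.
\end{proof}

\subsection{General critical sets via degenerate noise}

When the critical set is not finite, infinitely many conditions must be matched. This can be done if the noise acts along one family of curves only, so that the transverse variables enter as parameters.

\begin{theorem}\label{thm:degenerate}
Let $d\ge2$, $k\ge1$ and $\eps>0$. Let $F$ be smooth in a neighborhood of a compact set $\sK$, with no flat point in $\sK$. There are $f,g\in C_b^k$, where only the first column of $g$ is nonzero, such that $(f,g)$ represents $F$ near $\sK$ and $\sup_\sK V_{f,g}\le\eps$.
\end{theorem}

\begin{proof}
Write $y=(y_1,y')$ and $y'=(y'',z)$, where $y''$ is absent if $d=2$. Put $s=k+2$. We may assume that $F$ is smooth on $\Reals^d$, and that $\sK$ and the support of $F-y_1$ lie in the interior of $\sB$.

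\emph{Step 1: curves along which $F$ is not flat.} For a polynomial map $P:\Reals\to\Reals^{d-1}$ of degree at most $d+1$, let
\[
\Gamma_{x,P}(t):=\big(x_1+t,\ x'+P(x_1+t)-P(x_1)\big).
\]
Call $(x,P)$ \emph{bad} if $x\in\sK$ and $F\circ\Gamma_{x,P}$ is flat at $0$. Fix a bad pair and write $\Gamma=\Gamma_{x,P}$. Since $F$ is not flat at $x$, some partial derivative of $F$ of positive order has a nonzero Taylor series along $\Gamma$. Take one of least order, and write it as $\partial_i\partial^\beta F$. Then $(\partial^\beta F)\circ\Gamma$ is flat at $0$. By the chain rule and $\dot\Gamma_1=1$, we may therefore take $i\ge2$. Let $j_0$ be the order of vanishing of $(\partial_i\partial^\beta F)\circ\Gamma$ at $0$.

The $d+1$ functions $(x,P)\mapsto((\partial^\beta F)\circ\Gamma_{x,P})^{(j_0+j)}(0)$, $1\le j\le d+1$, vanish at our pair. For $1\le l\le d+1$, we can vary $P$ so that $\Gamma(t)$ varies in the direction $t^le_i$. Then $(\partial^\beta F)\circ\Gamma$ varies by $t^l(\partial_i\partial^\beta F)\circ\Gamma$, which vanishes to order exactly $j_0+l$. So the differentials of these $d+1$ functions are independent. The bad pairs thus lie in countably many submanifolds of codimension $d+1$, indexed by $(\beta,j_0)$. As $x$ has only $d$ coordinates, almost every $P$ belongs to no bad pair.

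Take such a $P$ very small, and cut off $(0,P(y_1))$ outside a neighborhood of $\sK$. Adding it to the identity gives a smooth diffeomorphism $\Psi$ that equals the identity outside $\sB$. The function $\hat F:=F\circ\Psi$ is not flat in the variable $y_1$ at any point of $\hat\sK:=\Psi^{-1}(\sK)$, and $\hat F-y_1$ is supported in $\sB$.

\emph{Step 2: division.} Let $\cX^n$ be the Banach space of functions on $\sD$ with continuous derivatives $\partial_1^j\partial_{y'}^\beta$ for $j\le n$, $|\beta|\le s$. Let $\cX_0^n$ be the subspace of those supported in $\sB$, extended by zero. We claim that for some $n$ there are bounded linear maps $\cQ:\cX^n\to C_b^s(\Reals^d)$ and $\Pi:\cX^n\to\cX_0^{n+1}$, with $\cQ r$ supported in $\sB$, such that
\begin{align}\label{eq:malgrange}
r=(\partial_1\hat F)^2\cQ r+\Pi r\qquad\text{on a fixed neighborhood $\sN$ of }\hat\sK .
\end{align}

We use two results from \citet[Section~7.5]{hormander}; see also \citet{mather}. By the Malgrange preparation theorem, near each $x\in\hat\sK$ the function $(\partial_1\hat F)^2$ is a nonvanishing smooth function times $p_{\lambda(y')}(y_1-x_1)$. Here $p_\lambda(t)=t^l+\sum_{j<l}\lambda_jt^j$ for some $l\ge0$, and $\lambda(\cdot)$ is smooth with $\lambda(x')=0$. By the division theorem, for small $\lambda$ every smooth $u$ supported in a fixed interval can be written as
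\[
u(t)=p_\lambda(t)Q_u(t,\lambda)+\sum_{j<l}R_{j,u}(\lambda)t^j .
\]
The functions $Q_u,R_{j,u}$ are smooth and linear in $u$, and their $C^s$ norms on compact sets are at most $C\|u\|_n$ for some $n$. By density the decomposition extends to $u\in C^n$.

Take finitely many cutoffs $\chi_i$, supported in such neighborhoods inside $\sB$, with $\sum_i\chi_i=1$ near $\hat\sK$. For each $i$ and $y'$, divide $(\chi_ir)(x_1+\cdot\,,y')$ by $p_{\lambda(y')}$. Multiply the resulting identity by a slightly larger cutoff that equals $1$ on $\supp\chi_i$, and sum over $i$. This gives \eqref{eq:malgrange}. The remainder $\Pi r$ is a finite sum of fixed smooth functions times $C^s$ functions of $y'$ alone, which is why $\Pi$ is bounded into $\cX_0^{n+1}$.

\emph{Step 3: the process.} Let $0<\nu<1$ and $m\ge\nu^{-n-2}$. Choose disjoint closed intervals $I_1,\dots,I_J$, with $I_1=(-\infty,-R]$, $I_J=[R,\infty)$, and the others of length at most $1/m$, such that the gaps between them have total length at most $4^{-Js}/m$. Pick $\eta_j\in I_j$, and a smooth $c:\Reals\to[1,4^J]$ with $c=4^j$ on $I_j$. Let $\Lambda=2(R+3)/T$, and let $\omega\in C_c^\infty((0,1))$ satisfy $\int\omega^2=\Lambda$. Given $H=H(y')\in C_c^s$ supported in $\{z>3\}$, consider the SDE
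\begin{align*}
\dif Z&=b^z\dif t,\qquad b^z:=\Lambda\big(1+\vartheta(Z-2)\,[\,c(Y^1-H(Y'))-1\,]\big),\\
\dif Y^1&=\partial_zH(Y')\,b^z\dif t+\nu\,\omega(Z)\dif W^1,\qquad\dif Y''=0 .
\end{align*}
Then $\dif(Y^1-H(Y'))=\nu\omega(Z)\dif W^1$. Start at $y\in\sD$. Once $Z$ has passed $1$, the process $Y^1-H(Y')$ stays equal to a Gaussian variable $\Xi$ with mean $y_1$ and variance $\nu^2$. The coordinate $Z$ reaches $3$ by time $T/2$ and then moves with speed $\Lambda c(\Xi)$. Hence
\[
Y_T^1=\Xi+H(y'',Z_T),\qquad Z_T=A(\Xi)+c(\Xi)z\ \in\ 3+\Lambda c(\Xi)[T/2,T],
\]
where $A(\eta)$ is a continuous function of $c(\eta)$.

The ranges of $Z_T$ that correspond to different intervals $I_j$ are disjoint. For $G\in\cX_0^{n+1}$ we may therefore define $H=H_G$ by
\[
H_G\big(y'',A(\eta_j)+4^jz\big):=G(\eta_j,y'',z),\qquad z\in[-R,-1],\ 1\le j\le J,
\]
and by zero elsewhere. This function is linear in $G$, and $\|H_G\|_s\le\|G\|_{\cX^0}$. For $z\in[-R,-1]$, put
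\[
\Delta(\eta,y'):=H_G\big(y'',A(\eta)+c(\eta)z\big)-G(\eta,y').
\]
The norm $\|\Delta(\eta,\cdot)\|_s$ is zero on $I_1\cup I_J$, at most $\|G\|_{\cX^1}/m$ on the other intervals, and at most $2\cdot4^{Js}\|G\|_{\cX^0}$ in the gaps. Its integral over $\eta$ is thus at most $C\|G\|_{\cX^1}/m$.

Define the linear map $\cE$ by $\Exp Y_T^1=y_1+G(y)+\cE G(y)$. Let $*$ denote convolution in $y_1$, and let $\phi_\nu$ be the centered Gaussian density of variance $\nu^2$. Then $\cE G=\phi_\nu*\Delta+(\phi_\nu*G-G)$, so
\begin{align}\label{eq:E}
\|\cE G\|_{\cX^n}\le C\big(\nu^{-n-1}m^{-1}+\nu\big)\|G\|_{\cX^{n+1}}\le C\nu\|G\|_{\cX^{n+1}}.
\end{align}
Also $Y_T^1=\Xi+G(\Xi,y')+\Delta(\Xi,y')$ and $|\Delta|\le2\|G\|_0$, so
\begin{align}\label{eq:var2}
{\rm var}[Y_T^1]\le C\big(\nu^2+\nu^{-1}m^{-1}\big)\big(1+\|G\|_{\cX^1}^2\big)\le C\nu^2\big(1+\|G\|_{\cX^1}^2\big).
\end{align}

\emph{Step 4: exactness.} By \eqref{eq:E}, for small $\nu$ the linear equation $G=\hat F-y_1-\Pi\cE G$ has a solution in $\cX_0^{n+1}$, bounded independently of $\nu$. For this $G$, \eqref{eq:malgrange} gives
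\[
\Exp Y_T^1=\hat F+(\partial_1\hat F)^2\cQ\cE G\quad\text{on }\sN,\qquad\|\cQ\cE G\|_s=O(\nu).
\]
We finish with the device of \citet{tougeron}. Write $\hat F(y+te_1)=\hat F(y)+t\,\partial_1\hat F(y)+t^2B(y,t)$ with $B\in C_b^\infty$. By the implicit function theorem, the equation
\[
w+w^2B(y,w\,\partial_1\hat F)=\cQ\cE G
\]
has a solution $w$ supported in $\sB$ with $\|w\|_s=O(\nu)$. For small $\nu$, the map $\Phi:=\Psi\circ(\id+w\,\partial_1\hat F\,e_1)$ is a $C^s$ diffeomorphism that equals the identity outside $\sB$. The set $\Phi(\sN)$ is a neighborhood of $\sK$, and $F(\Phi(y))=\Exp Y_T^1$ for $y\in\sN$. Since $Z_T>3$, we have $\Phi(Y_T)=Y_T$. So the coefficients \eqref{eq:ito} of $X=\Phi(Y)$ represent $F$ near $\sK$, and \eqref{eq:var2} gives the variance bound.
\end{proof}

\noindent Theorem~\ref{thm:degenerate} applies to every nonconstant real-analytic function on $\Reals^d$. This includes nonconstant polynomials and nonconstant feedforward nets of any width and depth with an analytic activation function.

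\subsection{Example: neural net drifts}

So far the drift has ranged over $C_b^k$. Replacing it by a finite net gives a universal approximation theorem in the uniform norm. Here the size of the net may grow, but the dimension of the state remains $d$.

\begin{corollary}\label{cor:nets}
Let $d\ge2$, let $g_0$ be as in Theorem~\ref{thm:main}, and let $F$ be continuous on a compact set $\sK$. For every $\eps>0$ there is a $\tanh$ net $\hat f:\Reals^d\to\Reals^d$ with two hidden layers such that
\[
\sup_{x\in\sK}\Big(|F_{\hat f,g_0}(x)-F(x)|^2+V_{\hat f,g_0}(x)\Big)\le\eps .
\]
\end{corollary}

\begin{proof}
The expression in parentheses is $\Exp|\langle\alpha,\hat X_T\rangle-F(x)|^2$, where $\hat X$ has drift $\hat f$. Approximate $F$ by a polynomial. By Sard's theorem, adding a suitable small linear form makes all critical points nondegenerate. Theorem~\ref{thm:main}(a) then gives $f\in C_b^1$ whose process $X$ satisfies $\Exp|\langle\alpha,X_T\rangle-F(x)|^2\le\eps/4$ on $\sK$.

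Fix $M>\|f\|_0$ and put $\hat f_i=M\tanh h_i$. Here $h_i$ is a net with one hidden layer that approximates $\tanh^{-1}(f_i/M)$ uniformly on a large ball \citep{cybenko}. By Gr\"onwall's inequality,
\[
\Exp|\hat X_T-X_T|^2\le C\int_0^T\Exp|\hat f(\hat X_t)-f(\hat X_t)|^2\dif t,
\]
where $C$ depends only on $d$, $T$ and the Lipschitz constants of $f$ and $g_0$. Since $|\hat f_i|\le M$, the probability that $\hat X$ leaves the ball tends to zero as its radius grows, uniformly in $\hat f$ and $x\in\sK$. So the right side can be made arbitrarily small.
\end{proof}

To see the effect of noise, take $F(x)=|x|^2$ on the closed unit ball. If $g=0$, the function $F_{f,0}$ is a linear form composed with a homeomorphism, so its minimum over the ball is attained on the boundary. Its uniform distance from $F$ is therefore at least $1/2$, for every Lipschitz drift, even a time-dependent one. If $g=cI_d$ with any $c>0$, Theorem~\ref{thm:main}(a) provides a time-independent drift for which this distance is zero and the Maurey constant is as small as desired.

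\end{document}
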